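# Optimal Node-Private Fitting of Generic Kronecker Graphs above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to share a sensitive graph is to fit a stochastic Kronecker model to it privately and publish samples from the fit. The model gives each node a hidden label, so fitting methods have either searched for the labels heuristically or settled for a few subgraph counts. We determine when neither the hidden labels nor privacy cost any accuracy.

Suppose the input is drawn from a fixed symmetric $q\times q$ initiator with entries in $(0,1)$ and row sums $r_a$, lying outside an explicit set of measure zero. If $\sum_a r_a\ln r_a>0$, we recover in polynomial time the exact labels of the endpoints of almost all edges. The inequality holds whenever the average degree does not tend to zero. Under the same conditions, and for any fixed privacy budget, we give a polynomial-time estimator that satisfies pure node differential privacy and is asymptotically optimal. It matches, including the constant, the best non-private estimator that is told every label.

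The threshold is sharp. If the sum is negative and the number of edges grows, every estimator that does not see the labels loses a polynomial factor. All accuracy results are asymptotic in the number of nodes.

**Keywords:** Differential privacy; stochastic Kronecker graphs; synthetic graphs

## 1. INTRODUCTION

The owner of a sensitive network often wants to hand analysts a graph that behaves like the real one. A common plan is to estimate the parameters of a random graph model under differential privacy and then sample from the fitted model. Zhang, Cormode, Procopiuc, Srivastava and Xiao [19] give this as a main reason for releasing subgraph counts, and they test their ladder mechanism by fitting the stochastic Kronecker model [9].

In this model each node has a label of $k$ digits. The probability of an edge is a product of $k$ entries of a small *initiator* matrix, one entry for each digit position. With the labels in hand, estimating the initiator is a routine likelihood problem. An observed graph does not come with labels, however, and its likelihood is a sum over $n!$ assignments. Subgraph counts avoid this sum, at the price of discarding most of the graph.

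Making the counts more accurate therefore leaves the underlying question open. How well can the model be learned from one unlabeled graph, and how much of that accuracy survives the requirements of privacy and polynomial time?

In this paper we show that, for generic initiators above an explicit threshold, nothing is lost asymptotically. Below the threshold, the loss of the labels alone costs a polynomial factor.

### 1.1 Our Contributions

Let $P$ be a symmetric $q\times q$ initiator with entries in $(0,1)$ and row sums $r_a$, and put
$$\kappa(P)=\sum_a r_a\ln r_a .$$
Fix $P$ and the privacy budget $\varepsilon$, and let the number of nodes $n=q^k$ grow. Our estimator meets four criteria.

1. It satisfies pure $\varepsilon$-differential privacy on every input. It protects all the edges of a node together, which implies the edge privacy of [19].
2. It runs in polynomial time for every fixed $q$.
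3. If the input is drawn from a generic $P$ (Definition 2.2) with $\kappa(P)>0$, it is asymptotically as accurate as the best non-private estimator that knows the labels.
4. Under the same conditions, every property that the true model has with probability tending to one also holds for the synthetic graph with probability tending to one.

We know of no earlier estimator meeting criteria 2 and 3, even without privacy.

Two lower bounds accompany the algorithm. If $\kappa(P)<0$ and the number of edges grows, criterion 3 fails by a polynomial factor for every estimator (Theorem 3.3). Under the conditions of criterion 3, any estimator that exactly matches the observed number of 2-stars also loses a polynomial factor (Proposition 6.2).

**Outline of the development.** The leading eigenvectors of the graph place most of its edge endpoints near the points of a rotated $k$-dimensional grid. We find the axes of the grid, read off the digits, and remove the remaining errors by a local correction rule (Section 4).

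This procedure need not be stable on arbitrary inputs. We therefore split the nodes into random groups and run it separately on every pair of groups. One node then affects a single row and column of an array of estimates, and a suitable quality function releases the mean of the array with vanishing extra error (Section 5). Section 6 draws the consequences, and Appendix A proves that the threshold is sharp.

### 1.2 Previous Work on Kronecker Fitting

KronFit, due to Leskovec et al. [9], combines gradient ascent with Metropolis sampling of label assignments. It does not come with a guarantee that it finds the labels or the initiator.

Gleich and Owen [6] fit $2\times2$ initiators to the numbers of edges, 2-stars, 3-stars and triangles. Mir and Wright [13] make that estimator edge-private, and Zhang et al. [19] reduce the noise in the counts. These papers assess the fitted models empirically.

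Liao et al. [10] analyze the spectrum when the initiator is close to a constant matrix. They identify a signal of logarithmic rank and build an approximate inference method on it. Our first step also uses an eigenspace of logarithmic dimension, but for a fixed initiator, where degrees differ by polynomial factors.

## 2. PRELIMINARIES

**Table 1: Notation**

| Notation | Description |
|---|---|
| $V=[q]^k$, $n=q^k$ | set of labels, number of nodes |
| $r_a$, $R=\sum_a r_a$ | row sums and total of $P$ |
| $\pi_a=r_a/R$, $K_{ab}=P_{ab}/r_a$ | stationary law and transition matrix on digits |
| $p_{uv}=\prod_i P_{u_iv_i}$ | edge probability |
| $d_u=\sum_v p_{uv}=\prod_i r_{u_i}$ | nominal degree |
| $\pi(u)=\prod_i\pi_{u_i}=d_u/R^k$ | product measure on $V$ |
| $M=R^k/2$ | nominal number of edges |
| $A_{uv}$ | adjacency matrix of the input $g$ |

### 2.1 Differential Privacy

DEFINITION 2.1 (NODE DIFFERENTIAL PRIVACY). *An algorithm $\mathcal A$ is $\varepsilon$-node private if $\Pr[\mathcal A(g)\in O]\le e^\varepsilon\Pr[\mathcal A(g')\in O]$ for every event $O$ and all graphs $g,g'$ on the same nodes that differ only in edges at one node.*

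We use the exponential mechanism [12]. If a quality function changes by at most $\Delta$ between neighboring inputs, then sampling an output with probability proportional to $\exp(\varepsilon\cdot\text{quality}/2\Delta)$ is $\varepsilon$-private. Budgets add under adaptive composition.

### 2.2 Stochastic Kronecker Graphs

Throughout, an *initiator* is a symmetric $q\times q$ matrix with entries in $(0,1)$, where $q\ge2$. The model $\mathcal K_k(P)$ joins distinct $u,v\in V$ independently with probability $p_{uv}$. An algorithm receives $q$, $k$ and the graph with its nodes arbitrarily renamed. In the analysis we refer to nodes by their true labels.

The matrix $K$ is positive and reversible with respect to $\pi$. It therefore has eigenfunctions $\phi_0=1,\phi_1,\dots,\phi_{q-1}$, orthonormal in $L^2(\pi)$, whose eigenvalues satisfy $1=\lambda_0>|\lambda_1|\ge\dots\ge|\lambda_{q-1}|$. We write $\lambda=\lambda_1$ and $\phi=\phi_1$.

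DEFINITION 2.2 (GENERIC INITIATOR). *$P$ is generic if its row sums are distinct, $\lambda\ne0$, $|\lambda_j|<|\lambda|$ for all $j\ge2$, and $\phi$ takes $q$ distinct values. We then name the digits so that $r_1>\dots>r_q$.*

For $q=2$ this says only that $P_{11}\ne P_{22}$ and $\det P\neq0$. For any $q$ it holds almost everywhere. Once the row sums are fixed, the restriction of $K$ to mean-zero functions ranges over an open set of symmetric operators. Almost all of these have nonzero eigenvalues of distinct moduli, and eigenvectors off the hyperplanes $\phi(a)=\phi(b)$.

By strict convexity, a generic initiator has $\kappa(P)>R\ln(R/q)$. Hence $\kappa(P)>0$ whenever the nominal average degree $(R/q)^k$ does not tend to zero. Also, $\kappa(P)>0$ forces $r_1>1$, so that $M$ grows exponentially in $k$.

**Parameters.** Let $J=q(q+1)/2$, and index $\mathbb R^J$ by unordered pairs of digits. Put $\theta_{\{a,b\}}=\ln P_{ab}$. Let $N_{uv}\in\mathbb Z^J$ count how often each pair occurs as $\{u_i,v_i\}$, so that $p_{uv}=e^{\langle\theta,N_{uv}\rangle}$. Define
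$$U=\sum_{u<v}(A_{uv}-p_{uv})N_{uv},\qquad I=I(\theta)=\frac12\sum_{u,v}p_{uv}N_{uv}N_{uv}^{\top}.$$
Set $\nu_{\{a,a\}}=P_{aa}/R$, and $\nu_{\{a,b\}}=2P_{ab}/R$ for $a\neq b$. The second moments of the multinomial distribution give
$$I=M\big(k(k-1)\nu\nu^\top+k\operatorname{diag}\nu\big).$$
Thus the eigenvalues of $I$ lie between $kM\min_j\nu_j$ and $k^2M$.

### 2.3 Conventions and Typical Nodes

Constants $c,C>0$ may depend on $P$ and $\varepsilon$ and may change from line to line. We take $k$ sufficiently large. A quantity is *negligible* if it is $O(\exp(-k^c))$ for some $c>0$, and $\xi$ denotes any such quantity. Negligibility survives multiplication by powers of $k$ and taking square roots. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

We use two forms of standard concentration bounds.

- **Bernstein [17].** Let $X_j$ be independent centered symmetric matrices of order $m$, with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le\sigma^2$. Then $\Pr[\|\sum_jX_j\|\ge t]\le2m\exp(-t^2/(2\sigma^2+2bt/3))$. The scalar inequality is the case $m=1$.
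- **Efron–Stein.** A function $F$ of independent edges has $\operatorname{Var}F\le\sum_ep_e\,\mathbb E(D_eF)^2$, where $D_eF=F(g+e)-F(g-e)$.

The *type* of a label is the empirical distribution of its digits. Let $\Omega_j$ be the set of labels whose type is within $jk^{-1/4}$ of $\pi$ in $\ell_1$. We call the nodes of $\Omega_3$ *typical*.

LEMMA 2.1. *Suppose $\kappa(P)>0$.*

*(a) Each of $\pi(u)$, $p_{uv}$ and $p_{uv}/d_u$ is at most $e^{-ck}$, and $\sum_up_{uu}\le e^{-ck}M$.*

*(b) $\pi(V\setminus\Omega_1)$ is negligible.*

*(c) $d_u\ge e^{ck}$ for every typical $u$. The set of all $u$ violating this bound has $\pi$-measure at most $e^{-ck}$.*

*(d) If $u$ is typical, then $\sum_{v\notin\Omega_3}p_{uv}\le\xi d_u$.*

PROOF. Part (a) holds because all entries of $\pi$, $P$ and $K$ are less than 1, and $\operatorname{tr}P<R$. Part (b) is Hoeffding's inequality.

For (c), $\ln d_u=\sum_i\ln r_{u_i}$ has mean $k\kappa/R$ under $\pi$, and is within $O(k^{3/4})$ of that value for typical $u$. Hoeffding's inequality bounds the exceptional set.

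For (d), draw $v$ with probability $p_{uv}/d_u$. Its digits are independent, and its expected type is $\operatorname{type}(u)K$. A positive stochastic matrix strictly contracts $\ell_1$ distance between distributions, so this expected type is within $3(1-c)k^{-1/4}$ of $\pi$. Apply Hoeffding's inequality once more. □

By (b) and Markov's inequality, w.o.p. all but a negligible fraction of the edges join two typical nodes.

## 3. OVERVIEW OF SOLUTION

The first result solves the labeling problem. Permuting the $k$ digit positions leaves the model unchanged, so labels can be recovered only up to such a permutation. We allow a random induced subgraph as input because the private algorithm needs this.

THEOREM 3.1 (LABEL RECOVERY). *Let $P$ be generic with $\kappa(P)>0$, and let $g\sim\mathcal K_k(P)$. Let $S$ contain each node independently with probability $\rho\in[k^{-2},1]$. On input $g[S]$, Algorithm 1 runs in polynomial time, and w.o.p.:*

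*(i) it gives a label to every typical node of $S$;*

*(ii) after one permutation of the digit positions, every label that it gives is correct.*

THEOREM 3.2 (OPTIMAL PRIVATE FITTING). *Fix $q$ and $\varepsilon>0$. On all graphs with $q^k$ nodes, Algorithm 2 is $\varepsilon$-node private and runs in polynomial time. If $g\sim\mathcal K_k(P)$ with $P$ generic and $\kappa(P)>0$, then its output $\tilde\theta$ satisfies*
$$I^{1/2}(\tilde\theta-\theta)=I^{-1/2}U+o_{\Pr}(1)\ \Longrightarrow\ \mathcal N(0,\mathrm{Id}).\tag{1}$$
*This limit is locally asymptotically minimax among all estimators, including non-private ones that know the labels.*

In particular, the entries of $P$ are estimated with error $O_{\Pr}((kM)^{-1/2})$.

THEOREM 3.3 (SHARP THRESHOLD). *Let $P$ have distinct row sums, $R>1$ and $\kappa(P)<0$. There are $c>0$ and initiators $P_k\to P$ with $\|P_k-P\|_{\max}=n^cM^{-1/2}$, such that the isomorphism classes of samples from $\mathcal K_k(P)$ and $\mathcal K_k(P_k)$ have total variation distance tending to zero.*

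Thus no estimator given a randomly renamed graph has error below $n^cM^{-1/2}/2$, with probability $2/3$, under both initiators. With labels, the rate $(kM)^{-1/2}$ remains attainable: the likelihood argument of Lemma 5.1, applied to all pairs, needs only $R>1$.

## 4. RECOVERING THE LABELS

This section proves Theorem 3.1. Degrees and neighbors refer to $g[S]$.

**Algorithm 1** Label

1. Let $H$ be the set of nodes of degree at least $D=e^{\sqrt k}$. For $u,v\in H$ put
$$w(u)=\frac{\deg u}{\sum_{u'\in H}\deg u'},\qquad \hat A_{uv}=\frac{A_{uv}}{\sqrt{\deg u\,\deg v}}.$$
2. Order the eigenvalues of $\hat A$ by decreasing modulus. Let the columns of $\hat\Phi$ be orthonormal eigenvectors number $2,\dots,k+1$. Let $\hat x(u)\in\mathbb R^k$ be row $u$ of $\hat\Phi$ divided by $\sqrt{w(u)}$.
3. Consider the unit vectors $z$ along nonzero differences $\hat x(u)-\hat x(v)$. *Accept* $z$ if some $q$ intervals of length $k^{-3}$ contain $\langle z,\hat x(\cdot)\rangle$ for nodes of total weight at least $1-1/k$. Greedily keep a maximal set of accepted vectors whose pairwise inner products have modulus at most $1/2$.
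4. For the $i$th kept vector, assign each node of $H$ to the nearest of its intervals. Number the intervals $1,\dots,q$ by decreasing assigned weight. This gives each node its $i$th digit.
5. Let $\hat\pi_a$ be the weight of the nodes with first digit $a$. Count the ordered adjacent pairs in $H$ with first digits $(a,b)$, and normalize the rows of this table to get $\hat K$.
6. Repeat $k$ times, simultaneously for all $u\in H$. If more than a $1/k$ fraction of the neighbors of $u$ are unlabeled, make $u$ unlabeled. Otherwise, set digit $i$ of $u$ to the index of the row of $\hat K$ nearest to the empirical distribution of digit $i$ among its labeled neighbors.

Nodes outside $H$ are never labeled. Ties are broken deterministically. If a step is undefined, or Step 3 does not keep exactly $k$ vectors, the algorithm returns no labels. For fixed $q$, every step takes polynomial time.

### 4.1 Concentration

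Let $Q_{uv}=p_{uv}/\sqrt{d_ud_v}$, and let $Q_H$ be the restriction of $Q$ to $H\times H$.

LEMMA 4.1. *The following hold w.o.p.*

*(a) $H$ contains all typical nodes of $S$, and $\pi(S\setminus H)\le e^{-ck}$. Every $u\in H$ has $\deg u=(1\pm\xi)\rho d_u$, and a fraction $K_{u_ib}\pm\xi$ of its neighbors have $i$th digit $b$. If $u$ is typical, a negligible fraction of its neighbors are atypical.*

*(b) For any fixed family of at most $\exp(k^3)$ functions $f$ on $V$, uniformly bounded by $e^{o(k)}$, every member satisfies*
$$\rho^{-1}\sum_{u\in H}\pi(u)f(u)=\mathbb E_\pi f\pm e^{-ck}.$$
*Moreover, $w(u)=(1\pm\xi)\pi(u)/\rho$ for all $u\in H$.*

*(c) $\|\hat A-\rho^{-1}Q_H\|\le\xi$.*

PROOF. (a) Given $u\in S$, each $v\ne u$ is independently a neighbor of $u$ with probability $\rho p_{uv}$. By Bernstein's inequality, the number of neighbors in a fixed set $X$ is
$$\rho\sum_{v\in X}p_{uv}\pm\big(k\sqrt{\rho d_u}+k^2\big),$$
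except with probability $e^{-ck^2}$. Take a union bound over $u$ and over the sets $V$, $V\setminus\Omega_3$ and $\{v:v_i=b\}$. A node of $H$ then has $\rho d_u\ge D/2$, so its relative error is negligible. The remaining claims follow from Lemma 2.1(c) and (d).

(b) Since $\sum_u\pi(u)^2\le e^{-ck}$, Hoeffding's inequality gives the estimate with $S$ in place of $H$. Its failure probability is $\exp(-e^{ck})$ for each $f$, which permits a union bound. Part (a) lets us replace $S$ by $H$. The formula for $w$ follows from (a) and the case $f=1$.

(c) Condition on $S$, and let $H^+=\{u\in S:\rho d_u\ge D/2\}$. On $H^+$ consider the matrix with zero diagonal and off-diagonal entries
$$\frac{A_{uv}-p_{uv}}{\rho\sqrt{d_ud_v}}.$$
It is a sum of independent terms with $b\le2/D$ and $\sigma^2\le2/(\rho D)$, so its norm is at most $D^{-1/4}$ w.o.p. Restricting to $H\subseteq H^+$ cannot increase the norm. The diagonal of $\rho^{-1}Q$ is negligible by Lemma 2.1(a). Finally, replacing $\rho d_u$ by $\deg u$ rescales rows and columns by $1\pm\xi$. This has negligible effect because $\|\rho^{-1}Q\|\le k^2$. □

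### 4.2 The Embedding

For $\alpha\in\{0,\dots,q-1\}^k$, put $\phi_\alpha(u)=\prod_i\phi_{\alpha_i}(u_i)$ and $\lambda_\alpha=\prod_i\lambda_{\alpha_i}$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. Since $Q$ is a Kronecker power, the vectors $\sqrt\pi\,\phi_\alpha$ form an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_\alpha$. We have
$$|\lambda_\alpha|\le|\lambda|^{|\alpha|},\qquad|\phi_\alpha|\le C^{|\alpha|},\qquad\#\{\alpha:|\alpha|\le\ell\}\le(qk)^\ell.\tag{2}$$

Let $x(u)=(\phi(u_1),\dots,\phi(u_k))$.

LEMMA 4.2. *W.o.p. there is an orthogonal matrix $O$ with $\sum_{u\in H}w(u)\|\hat x(u)-Ox(u)\|^2\le\xi$.*

PROOF. Take $\ell=\lfloor\sqrt k\rfloor$. Let $\Psi$ have as columns the restrictions to $H$ of $\sqrt{\pi/\rho}\,\phi_\alpha$ for $|\alpha|\le\ell$. Let $\Lambda$ be the diagonal matrix of the corresponding $\lambda_\alpha$. The omitted eigenvalues contribute at most $|\lambda|^\ell/\rho$ in norm, so Lemma 4.1(c) gives $\|\hat A-\Psi\Lambda\Psi^\top\|\le\xi$.

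By (2), there are $e^{o(k)}$ products $\phi_\alpha\phi_\beta$ with $|\alpha|,|\beta|\le\ell$, and each is bounded by $e^{o(k)}$. Lemma 4.1(b) therefore gives $\|\Psi^\top\Psi-\mathrm{Id}\|\le e^{-ck}$. Hence $\Psi'=\Psi(\Psi^\top\Psi)^{-1/2}$ has orthonormal columns and is within $\xi$ of $\Psi$.

The matrix $\Psi'\Lambda\Psi'^\top$ has eigenvalue 1 once and eigenvalue $\lambda$ exactly $k$ times. By genericity, its other eigenvalues have modulus at most $|\lambda|-c$. Weyl's inequality shows that Step 2 selects the $k$ eigenvalues of $\hat A$ near $\lambda$.

The Davis–Kahan theorem [18] says that a $k$-dimensional eigenspace separated by a constant gap moves by at most $O(\sqrt k)$ times the norm of the perturbation, measured in Frobenius norm after an orthogonal change of basis. Thus, up to such a change, $\hat\Phi$ is within $\xi$ of the matrix with rows $\sqrt{\pi(u)/\rho}\,x(u)$. Now use $\pi(u)/\rho=(1\pm\xi)w(u)$. □

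The algorithm uses only inner products of the embedded points, so we may take $O=\mathrm{Id}$. Call $u\in H$ *accurate* if $\|\hat x(u)-x(u)\|\le k^{-5}$. By Markov's inequality, the inaccurate nodes of $H$ have negligible weight.

### 4.3 Finding the Axes

LEMMA 4.3. *W.o.p., up to one permutation of positions, Step 4 labels every accurate node correctly. Moreover, $\hat\pi=\pi\pm\xi$ and $\hat K=K\pm\xi$.*

PROOF. *Every axis is found.* Fix $i$. Pair each label $u$ having $u_i=1$ with the label $u'$ obtained by changing that digit to 2. These pairs are disjoint, so they lie in $S$ independently with probability $\rho^2$. By Hoeffding's inequality, the labels $u$ whose pair lies in $S$ have $\pi$-measure at least $\rho^2\pi_1/2$ w.o.p.

The nodes of $S$ that are not accurate have negligible $\pi$-measure, and $\pi(u')/\pi(u)$ is a constant. So some pair consists of two accurate nodes. Its unit difference $z$ is within $O(k^{-5})$ of $\pm e_i$. Every accurate node $v$ then has
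$$\langle z,\hat x(v)\rangle=\pm\phi(v_i)+O(k^{-9/2}),$$
and $z$ is accepted.

*Only axes are accepted.* Consider the sets of labels $u$ for which $\langle z,x(u)\rangle$ avoids $q$ given intervals, for arbitrary $z$. Each is determined by $2q$ halfspaces in $\mathbb R^k$. There are thus at most $(n+1)^{2q(k+1)}=e^{O(k^2)}$ such sets, and Lemma 4.1(b) applies to all of them at once.

Let $z$ be accepted, and enlarge its intervals about their centers to length $2k^{-3}$. By the preceding paragraph, for $u\sim\pi$ the value $\langle z,x(u)\rangle$ avoids the enlarged intervals with probability at most $2/k$.

Let $\gamma$ be the smallest gap between values of $\phi$. Suppose two coordinates $z_i,z_j$ exceed $2k^{-3}/\gamma$ in modulus, and fix the digits in all other positions. Raise $z_i\phi(u_i)$ through its $q$ values, and then do the same for $z_j\phi(u_j)$. This gives $2q-1>q$ projections that are pairwise more than $2k^{-3}$ apart, so one of them avoids the intervals. The avoidance probability is then at least $\pi_q^2$, a contradiction.

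Hence all coordinates of $z$ except one, say the $i$th, are $O(k^{-3})$. It follows that Step 3 keeps exactly one vector for each axis.

*The digits are correct.* For such a $z$, every accurate $u$ has $\langle z,\hat x(u)\rangle=\pm\phi(u_i)+O(k^{-2})$. The class $\{u:u_i=a\}$ has weight $\pi_a\pm\xi$. So each of the $q$ values $\pm\phi(a)$ has its own interval within distance $O(k^{-2})$, and accurate nodes are assigned to the interval of their digit. Since $\pi_1>\dots>\pi_q$, the intervals are numbered correctly, and $\hat\pi=\pi\pm\xi$.

Finally, consider the ordered adjacent pairs $(u,v)$ with $u\in H$. By Lemma 4.1, a fraction $\pi_aK_{ab}\pm\xi$ of them have true digits $(a,b)$ in any given position. Only a negligible fraction have an endpoint that is atypical or is an inaccurate node of $H$. All other pairs are counted correctly in Step 5, so $\hat K=K\pm\xi$. □

### 4.4 Removing the Remaining Errors

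A negligible fraction of wrong labels is still too many, because it can be much larger than $M^{-1/2}$. Step 6 removes all of them. The reason is that a set of small weight cannot supply a noticeable share of the neighbors of a set of comparable weight.

For $X,Y\subseteq H$, let $e(X,Y)$ be the number of ordered adjacent pairs in $X\times Y$, divided by $\sum_{u\in H}\deg u$.

LEMMA 4.4. *On the event of Lemma 4.1, if $w(Y)$ is negligible, then $e(X,Y)\le5k^{-4}\sqrt{w(X)w(Y)}$ for every $X\subseteq H$.*

PROOF. Apply (2) with $\ell=\lceil\ln^2k\rceil$. By Parseval's identity,
$$\|Q\sqrt\pi\,\mathbf 1_Y\|^2\le(qk)^\ell C^{2\ell}\pi(Y)^2+\lambda^{2\ell}\pi(Y)\le k^{-12}\pi(Y).$$
Now $e(X,Y)=\langle\sqrt w\,\mathbf 1_X,\hat A\sqrt w\,\mathbf 1_Y\rangle$. By Lemma 4.1(b) and (c), this is at most
$$\xi\sqrt{w(X)w(Y)}+2\rho^{-2}k^{-6}\sqrt{\pi(X)\pi(Y)}.$$
The claim follows from $\pi(u)\le2\rho w(u)$ and $\rho\ge k^{-2}$. □

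PROOF OF THEOREM 3.1. Let $F_t$ be the set of nodes of $H$ that, after $t$ rounds, either have a wrong label or are typical and unlabeled. By Lemma 4.3, $w(F_0)$ is negligible.

Suppose at most a $1/(2k)$ fraction of the neighbors of $u\in H$ lie in $F_t$. We claim that $u\notin F_{t+1}$.

- If $u$ receives a label, then all but a $3/(2k)$ fraction of its neighbors are labeled correctly. By Lemma 4.1(a), the distribution that it sees in position $i$ is within $O(1/k)$ of row $u_i$ of $K$. The rows of $K$ are distinct, because $K\phi=\lambda\phi$ takes distinct values. So the label is correct.
- If $u$ is typical, each unlabeled neighbor is atypical or lies in $F_t$. These make up a fraction at most $1/(2k)+\xi$, so $u$ does receive a label.

It follows that $e(F_{t+1},F_t)\ge w(F_{t+1})/(2k)$. Lemma 4.4 now gives, by induction,
$$w(F_{t+1})\le100k^{-6}\,w(F_t).$$
Thus $w(F_k)<n^{-2}$. Every node of $H$ has weight at least $n^{-2}$, so $F_k$ is empty. □

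## 5. PRIVATE ESTIMATION

### 5.1 Estimates from Pairs of Groups

Assign the nodes independently and uniformly to groups $S_1,\dots,S_T$, where $2\le T\le k^2$. For $s<t$, the *block estimate* $\hat\theta_{st}$ is computed as follows.

Run Algorithm 1 on $g[S_s\cup S_t]$, and round the entries of $\hat\pi$ to multiples of $1/k$. Retain the labeled nodes whose type is within $2k^{-1/4}$ of the rounded vector. Let $\Pi$ be the set of pairs of retained nodes in $S_s\times S_t$. Using the assigned labels, maximize
$$L(\vartheta)=\sum_{(u,v)\in\Pi}\big(A_{uv}\langle\vartheta,N_{uv}\rangle-e^{\langle\vartheta,N_{uv}\rangle}\big)$$
over the grid $\Gamma^J$, where $\Gamma=n^{-2}\mathbb Z\cap[-k,0]$. If labeling fails, return 0.

For a given partition, $\hat\theta_{st}$ is a polynomial-time function of $g[S_s\cup S_t]$ alone. Put
$$U_{st}=\sum_{u\in S_s,\,v\in S_t}(A_{uv}-p_{uv})N_{uv},\qquad I_{st}=\sum_{u\in S_s,\,v\in S_t}p_{uv}N_{uv}N_{uv}^\top .$$

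LEMMA 5.1. *Let $P$ be generic with $\kappa(P)>0$. W.o.p., for all $s<t$,*
$$\Big\|I_{st}-\frac2{T^2}I\Big\|\le\xi M,\qquad\hat\theta_{st}=\theta+\frac{T^2}2I^{-1}U_{st}+O(\xi M^{-1/2}),$$
*and $\|\hat\theta_{st}-\theta\|=O(k^5M^{-1/2})$.*

PROOF. There are at most $k^4$ blocks, so it suffices to treat one.

The mean of $I_{st}$ over the partition is $2I/T^2$, apart from the terms $u=v$, which Lemma 2.1(a) bounds. Moving node $u$ changes an entry of $I_{st}$ by at most $k^2d_u$. By the Efron–Stein inequality for the group assignments, each entry has variance at most $k^4\sum_ud_u^2\le e^{-ck}M^2$. Chebyshev's inequality gives the first claim.

Apply Theorem 3.1 with $\rho=2/T$. The retained nodes are then exactly the nodes of $S_s\cup S_t$ whose true labels lie in a set $\hat\Omega$, where $\Omega_1\subseteq\hat\Omega\subseteq\Omega_3$. The vectors $N_{uv}$ are computed correctly, since they do not depend on the order of the positions.

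Let $U_\Pi$ and $I_\Pi$ be the two sums above restricted to $\Pi$. The omitted pairs have total probability at most $\xi M$, by Lemma 2.1(b), so $\|I_\Pi-I_{st}\|\le\xi M$. The set $\hat\Omega$ depends on the graph, but it has at most $(k+1)^q$ possible values. Chebyshev's inequality and a union bound over those containing $\Omega_1$ give $\|U_\Pi-U_{st}\|\le\xi\sqrt M$ w.o.p.

Bernstein's inequality gives $\|U_{st}\|=O(k^2\sqrt M)$ w.o.p. Hence $\delta^*=\frac{T^2}2I^{-1}U_{st}$ has norm $O(k^5M^{-1/2})$. For $\|\delta\|\le k^6M^{-1/2}$, Taylor expansion yields
$$\begin{aligned}\nabla L(\theta+\delta)&=U_\Pi-I_\Pi\delta+O(k^3M\|\delta\|^2)\\&=-\frac2{T^2}I(\delta-\delta^*)+O(\xi\sqrt M).\end{aligned}$$
So the gradient points inward on a sphere about $\theta+\delta^*$ whose radius is a negligible multiple of $M^{-1/2}$. The concave function $L$ has its maximum inside this sphere.

Throughout $\|\delta\|\le k^6M^{-1/2}$, the Hessian of $-L$ is $(1\pm\xi)2I/T^2$, which has condition number $O(k)$. By concavity, any point at least as good as the nearest grid point is within $O(\sqrt k\,n^{-2})$ of the maximum. Since $M\le n^2$, this distance is also $O(\xi M^{-1/2})$. □

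### 5.2 A Quality Function for Arrays

Let $Z=(Z_{st})_{1\le s<t\le T}$ be a real array with mean $\bar Z$, and let $\tau>0$. For $W\subseteq[T]$, write $\Sigma_y(W)$ for the sum of $Z_{st}-y$ over the pairs inside $W$. Define
$$\operatorname{cost}(Z,y)=\min_{W\subseteq[T]}\Big[T-|W|+\max_{W'\subseteq W}\Big(\frac{|\Sigma_y(W')|}\tau-|W\setminus W'|\Big)\Big].$$
We call $Z$ *balanced* if $|\Sigma_{\bar Z}(W)|\le\tau(T-|W|)$ for every $W$.

Like a ladder quality [19], the function $-\operatorname{cost}$ has constant sensitivity on all inputs and falls quickly away from the answer on favorable ones.

LEMMA 5.2. *(a) Changing the entries that involve one group changes the cost by at most 2.*

*(b) If $Z$ is balanced and $T\ge10$, then*
$$\min\Big(\frac T2,\frac{T^2|y-\bar Z|}{10\tau}\Big)\le\operatorname{cost}(Z,y)\le\frac{T^2|y-\bar Z|}{2\tau}.$$

PROOF. (a) Take an optimal $W$ for one array, and remove the changed group if it is present. This raises $T-|W|$ by at most 1 and the inner maximum by at most 1. The two arrays agree on the remaining set.

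(b) The choice $W=[T]$ gives the upper bound. For the lower bound, take any $W$ and let $W'=W$. The bracket is at least $T-|W|+|\Sigma_y(W)|/\tau$. If $|W|<T/2$, this exceeds $T/2$. Otherwise, balance makes it at least
$$\binom{|W|}2\frac{|y-\bar Z|}\tau\ge\frac{T^2|y-\bar Z|}{10\tau}.\qquad□$$

### 5.3 The Estimator

**Algorithm 2** PrivateFit, with $\varepsilon'=\varepsilon/(2J)$

1. Split the nodes into $k^2$ random groups, and compute $\hat\theta_{12},\hat\theta_{34},\hat\theta_{56},\dots$
2. Choose each coordinate of a pilot estimate $\theta^\circ$ from $\Gamma$ by the exponential mechanism with budget $\varepsilon'$. The quality of $y$ is the smaller of the number of estimates at most $y$ and the number at least $y$, in that coordinate. Put $\hat I=I(\theta^\circ)$.
3. Split the nodes afresh into $T=k$ random groups. Compute $Z_{st}=\hat I^{1/2}(\hat\theta_{st}-\theta^\circ)$ for all $s<t$.
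4. Set $\tau=k^{7/4}$. For each coordinate $j$, sample $y_j\in k^{-1}\mathbb Z\cap[-k^7,k^7]$ with probability proportional to $\exp(-\varepsilon'\operatorname{cost}(Z^{(j)},y_j)/4)$.
5. Return $\tilde\theta=\theta^\circ+\hat I^{-1/2}y$, and the matrix $\tilde P$ with entries $\min(1,e^{\tilde\theta_{\{a,b\}}})$.

PROOF OF THEOREM 3.2. *Privacy.* The partitions do not depend on the edges, so fix them. Changing the edges at one node changes at most one estimate in Step 1, and so the quality in Step 2 has sensitivity 1. Given $\theta^\circ$, the same change affects only the entries of $Z$ that involve one group. By Lemma 5.2(a), each draw in Step 4 is $\varepsilon'$-private. There are $2J$ draws in all.

*Running time.* Both grids have polynomial size. A cost is computed by examining $3^k\le n^2$ pairs $W'\subseteq W$.

*The pilot.* In each coordinate, a median of the estimates has quality at least $k^2/5$, while points outside their range have quality 0. Since $|\Gamma|=e^{O(k)}$, Step 2 lands inside the range w.o.p. Lemma 5.1 gives $\|\theta^\circ-\theta\|=O(k^5M^{-1/2})$.

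Replacing $\theta$ by $\theta^\circ$ therefore multiplies each $p_{uv}$ by $1\pm\xi$. Hence
$$\|\hat I^{1/2}-I^{1/2}\|\le\|\hat I-I\|^{1/2}\le\xi\sqrt M.$$
Put $\zeta=\hat I^{1/2}(\theta-\theta^\circ)$, so that $\|\zeta\|=O(k^6)$. Applying Lemma 5.1 to the second partition gives
$$Z_{st}=\zeta+Y_{st}+O(\xi),\qquad Y_{st}=\frac{T^2}2I^{-1/2}U_{st}.\tag{3}$$

*Balance.* Fix a coordinate, and condition on a second partition satisfying the first bound of Lemma 5.1. The $Y_{st}$ are then independent and centered, with variance at most $T^2$. Each is a sum of independent terms that are exponentially small in $k$.

If $W$ omits $m\ge1$ groups, at most $mT$ pairs are not inside $W$. By Bernstein's inequality, the sum of $Y_{st}$ over those pairs exceeds $m\tau/2$ in modulus with probability at most $2\exp(-m\sqrt T/10)$. There are at most $T^m$ such sets $W$, so w.o.p. this happens for none. The same inequality gives $|\bar Y|\le3T^{1/4}$ w.o.p.

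Now $\Sigma_{\bar Z}(W)$ is the negative of the sum of $Z_{st}-\bar Z$ over the pairs not inside $W$. The shift $\zeta$ cancels in these differences, so (3) gives
$$|\Sigma_{\bar Z}(W)|\le m\tau/2+mT(3T^{1/4}+\xi)\le m\tau .$$
Thus the array is balanced.

*Accuracy.* By Lemma 5.2(b), the grid point nearest to $\bar Z$ has cost at most 1. Every point farther than $10k^{-1/8}$ from $\bar Z$ has cost at least $k^{1/8}$. The grid has $O(k^8)$ points, so $\|y-\bar Z\|=O(k^{-1/8})$ w.o.p.

Let $U_0$ be the part of $U$ coming from pairs within a group. Averaging (3) gives
$$\hat I^{1/2}(\tilde\theta-\theta)=y-\zeta=\frac T{T-1}I^{-1/2}(U-U_0)+O(k^{-1/8}).$$
We have $\mathbb E\|I^{-1/2}U\|^2\le J$ and $\mathbb E\|I^{-1/2}U_0\|^2\le J/T$. Also $I^{1/2}\hat I^{-1/2}=\mathrm{Id}+O(\xi)$. This proves the expansion in (1).

The vector $I^{-1/2}U$ is a sum of independent, centered, uniformly small terms. Its covariance tends to $\mathrm{Id}$ by Lemma 2.1(a), so Lindeberg's theorem gives the normal limit.

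*Optimality.* Suppose the labels are known, and consider $\theta_h=\theta+I^{-1/2}h$ for bounded $h$. For a pair $e$, put $t_e=\langle I^{-1/2}h,N_e\rangle$. Then $\max_e|t_e|\to0$ and $\sum_ep_et_e^2=\|h\|^2+o(1)$. Pair $e$ contributes to the log-likelihood ratio the amount
$$A_et_e+(1-A_e)\ln\frac{1-p_e\exp(t_e)}{1-p_e}=\frac{A_e-p_e}{1-p_e}\,t_e-\frac{1+o(1)}2(1-A_e)p_et_e^2 .$$
Since $\max_ep_e\to0$, the total is
$$\langle h,I^{-1/2}U\rangle-\|h\|^2/2+o_{\Pr}(1).$$

The labeled model is therefore locally asymptotically normal. By the Hájek–Le Cam theorem [7, Section II.12], for any bounded continuous bowl-shaped loss, the local asymptotic minimax risk of $I^{1/2}(\hat\theta-\theta_h)$ is at least the expected loss of $\mathcal N(0,\mathrm{Id})$. By (1) and Le Cam's third lemma, $I^{1/2}(\tilde\theta-\theta_h)$ has exactly this limit under $\theta_h$, for every bounded sequence $h$. So $\tilde\theta$ attains the bound. □

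## 6. APPLICATIONS

### 6.1 Synthetic Graphs

Sampling $\tilde g\sim\mathcal K_k(\tilde P)$ uses no further privacy budget. The resulting guarantee is not limited to a list of statistics chosen in advance.

COROLLARY 6.1. *Let $P$ be generic with $\kappa(P)>0$, and let $g\sim\mathcal K_k(P)$. Any sequence of graph properties that holds for $g$ with probability tending to one also holds for $\tilde g$ with probability tending to one.*

PROOF. Given $\tilde P$, the Kullback–Leibler divergence of $\mathcal K_k(\tilde P)$ from $\mathcal K_k(P)$ satisfies
$$\mathrm{KL}\le\sum_e\frac{(\tilde p_e-p_e)^2}{p_e(1-p_e)}\le(1+o_{\Pr}(1))\,\|I^{1/2}(\tilde\theta-\theta)\|^2=O_{\Pr}(1).$$
An event of probability $\delta$ under the true model has probability at most $(\mathrm{KL}+\ln2)/\ln(1/\delta)$ under the fitted one. Let $\delta\to0$ and apply bounded convergence. □

### 6.2 The Cost of Matching Counts

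The next result shows that matching a subgraph count can be far from optimal even when the count carries no privacy noise. It concerns exact matching, and does not cover every way of weighting several counts.

PROPOSITION 6.2. *Let $P$ be generic with $\kappa(P)>0$, and let $g\sim\mathcal K_k(P)$. Suppose the expected number of 2-stars under an estimate $\hat P$ equals the number $f_{2\star}(g)$ in $g$. Then, for some $c>0$, $\|\hat P-P\|_{\max}\ge n^cM^{-1/2}$ with probability tending to one.*

PROOF. Let $s_t=\sum_ar_a^t$. This is convex in $t$, with derivative $\kappa>0$ at $t=1$, so $1<s_1<s_2<s_3$. By Lemma 2.1(a), the mean of $f_{2\star}$ is $\mu(P)=(1+o(1))s_2^k/2$.

Expand $f_{2\star}-\mu(P)$ in the variables $A_e-p_e$. The quadratic part has variance at most $\mu(P)$. The linear part has coefficients $(1+o(1))(d_u+d_v)$, and so has variance at least $(1-o(1))s_3^k$. These coefficients are $O(r_1^k)=o(s_3^{k/2})$, because $r_1>1$. By Lindeberg's theorem, $|f_{2\star}-\mu(P)|\ge s_3^{k/2}/k$ with probability tending to one.

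The function $\mu$ is a polynomial of degree $2k$ with nonnegative coefficients, so $\ln\mu$ is $O(k)$-Lipschitz near $P$. Since $s_3<s_2^2$, we obtain
$$\|\hat P-P\|_{\max}\ge ck^{-2}(s_3/s_2^2)^{k/2}.$$
The row sums are distinct, so the Cauchy–Schwarz inequality is strict and gives $s_3/s_2^2>1/R$. □

## 7. RELATED WORK

Smith [16] showed that, for independent records, sample-and-aggregate [14] makes asymptotically normal estimators private without changing their limits. Our pilot and refinement follow his design. In a graph, disjoint groups of nodes contain only a small share of the edges, which is why we use all pairs of groups.

Karwa and Slavković [8] give an edge-private, asymptotically normal estimator for the $\beta$-model, which has no hidden labels. For node privacy, Borgs, Chayes, Smith and Zadik [3] estimate graphons. They also exploit the concentration of degrees to estimate the density of $G(n,p)$ with lower-order privacy error, and Sealfon and Ullman [15] do so in polynomial time. Our balance condition uses the same phenomenon. The black-box wrappers of Linder et al. [11] are a general tool for functions that are stable under deletions, and Lemma 5.2 is a short direct construction in that spirit.

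The labeling algorithm also draws on known ideas. Concentration of normalized adjacency matrices through matrix tail bounds appears in Chung and Radcliffe [4]. Recovering axes from a rotated product distribution is the task of independent component analysis, and our acceptance test is an elementary relative of the Friedgut–Kalai–Naor theorem [5]. A spectral start followed by local correction goes back to Alon and Kahale [2] and is standard for block models [1]. Here every node is its own block, and most nodes may be isolated.

## 8. CONCLUDING REMARKS

For a generic fixed initiator with a growing number of edges, the sign of $\sum_ar_a\ln r_a$, when nonzero, decides whether an unlabeled Kronecker graph can be fitted as well as a labeled one. When it can, the optimum is reached in polynomial time under pure node privacy.

Our thresholds were chosen to keep the proofs short, and we make no claim about performance at practical values of $k$. Privacy holds for every graph, but accuracy assumes that the input follows the model. It remains to treat misspecified models, non-generic initiators and the critical case $\kappa=0$, and to find the optimal rate when $\kappa<0$.

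## APPENDIX

### A. PROOF OF THEOREM 3.3

When $\kappa<0$, almost every edge is a component by itself, and all such edges look alike. We turn this into a bound on how fast the law of the unlabeled graph can change.

Fix a symmetric matrix $E$ with $\|E\|_{\max}=1$ whose entries sum to zero. The initiators $P+hE$ all have the same $R$ and $M$. All estimates below refer to $\mathcal K_k(P+hE)$ and are uniform for $h$ in a small fixed interval around 0. Lemma 2.1(a) still holds, since its proof does not use the sign of $\kappa$.

Let $f$ be an isomorphism-invariant function of the graph with $|f|\le1$. Put
$$b_e=\frac{dp_e/dh}{p_e(1-p_e)}=O(k).$$
Differentiating the likelihood gives
$$\frac d{dh}\mathbb Ef=\operatorname{Cov}\Big(f,\sum_eA_eb_e\Big).\tag{4}$$

Under $\pi$, $\ln d_u$ has mean $k\kappa/R<0$. By Hoeffding's inequality, there is $\eta=e^{-ck}$ such that the nodes with $d_u>\eta$ have $\pi$-measure at most $\eta$. We take $c$ small enough that Lemma 2.1(a) also holds with $\eta$.

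Call a node *light* if $d_u\le\eta$, and a pair light if both of its nodes are. The pairs that are not light have total probability $O(\eta M)$. Let $B_e$ indicate that $e$ is light and forms a component of $g$. For light $e$ we have $\mathbb EB_e=p_e(1-O(\eta))$.

Since $\sum_ep_e=(R^k-(\operatorname{tr}(P+hE))^k)/2$ and $R$ is constant, we have $\sum_ep_eb_e=O(k\eta M)$. Hence
$$\bar b:=\frac{\sum_eb_e\,\mathbb EB_e}{\sum_e\mathbb EB_e}=O(k\eta).$$
Split the sum in (4) as $X_1+X_2+X_3$, where
$$X_1=\bar b\sum_eB_e,\qquad X_2=\sum_e(A_e-B_e)b_e,\qquad X_3=\sum_eB_e(b_e-\bar b).$$

*The first term.* Toggling one edge changes $\sum_eB_e$ by at most 2. By Efron–Stein, $\operatorname{Var}X_1=O(k^2\eta^2M)$.

*The second term.* We always have $D_eX_2=O(k)$. Moreover, $D_eX_2=0$ if $e$ is light and neither of its endpoints has another edge. For light $e$, that condition fails with probability at most $2\eta$. Therefore $\operatorname{Var}X_2=O(k^2\eta M)$.

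*The third term.* By construction, $\mathbb EX_3=0$. Let $f^+(g)$ be the value of $f$ after two isolated nodes of $g$ are joined, and let it be 0 if there are no two such nodes. Because $f$ is isomorphism-invariant, it does not matter which two are joined.

Deleting $e$ is a bijection from the graphs in which $e$ is a component to the graphs in which both of its endpoints are isolated. It divides the probability by $p_e/(1-p_e)$. Hence $\mathbb E[fX_3]=\mathbb E[f^+Y]$, where
$$Y=\sum_{e\text{ light}}(b_e-\bar b)\frac{p_e}{1-p_e}\,\mathbf 1[\text{both endpoints of }e\text{ are isolated}].$$
The case $f=1$ shows that $\mathbb EY=0$.

Toggling a pair $uv$ affects only the terms for light pairs containing $u$ or $v$. These have total probability at most $2\eta$. So $D_{uv}Y=O(k\eta)$, and $\operatorname{Var}Y=O(k^2\eta^2M)$. It follows that
$$|\operatorname{Cov}(f,X_3)|\le\mathbb E|Y|=O(k\eta\sqrt M).$$

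The three bounds and (4) give $|\frac d{dh}\mathbb Ef|=O(k\sqrt{\eta M})$. Integrating, the isomorphism classes under $P$ and $P+hE$ have total variation distance $O(|h|\,k\sqrt{\eta M})$.

Choose $c'>0$ so small that $h_k=n^{c'}M^{-1/2}\to0$ and $kn^{c'}\sqrt\eta\to0$. This is possible because $R>1$. Then $P_k=P+h_kE$ has the required properties. □
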